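# Can a linear rule interpolate with nearly minimal network norm?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For univariate data, a two-layer ReLU network of minimal weight norm that fits the labels is given by the linear spline, which depends linearly on the labels. We ask how much norm is lost by insisting on linearity in dimension $d\ge2$, allowing any linear interpolation rule tailored to the inputs. For $N$ well-separated points in the plane, the loss is a factor of order exactly $\sqrt N$, the largest that any norm allows. It occurs already on labels generated by one unit, and at every depth. For $d\geq 3$ the loss depends on the arrangement of the points: up to logarithms, it is $N^{1/d}$ on a cubic grid and $\sqrt N$ on a random sample. The same factor is the best Lipschitz constant, in network norm, of any interpolation procedure, linear or not.

## 1 Introduction

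Savarese, Evron, Soudry and Srebro (2019) computed the weight norm that a two-layer ReLU network of unbounded width needs in order to represent a univariate function. They deduced that connecting the data points by straight segments gives a minimum norm fit. This has a consequence that is easy to overlook. The optimization problem is of $\ell_1$ type, yet it is solved by a *linear* map from labels to functions. On the line, a fixed interpolation formula achieves the same norm as a fully trained network.

Savarese et al. also observed that their solution is the simplicial interpolation rule of Belkin et al. (2018), and asked whether this link survives in higher dimensions. Taken literally it does not, since multivariate piecewise linear functions can have infinite norm (Ongie et al., 2020). The known descriptions of multivariate minimizers select their units according to the labels (Parhi and Nowak, 2021; Pilanci, 2023). But this leaves open whether some *other* linear rule, such as a kernel method or a spline adapted to the inputs, always comes close to the minimal norm.

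For classical smoothness norms such rules exist. In $C^m$, and in Sobolev spaces with integrability exponent $p>d$, every finite set has a linear interpolation rule that is optimal up to a constant independent of the set (Fefferman, 2005; Fefferman et al., 2014). Norms of $L^1$ type can behave differently (Peetre, 1979). For networks, linear methods are known to have suboptimal *error* rates (Voigtlaender, 2022; Parhi and Nowak, 2023; Siegel and Xu, 2024). We know of no earlier study of the best *norm* that they can achieve.

Let $\lambda(X)$ be the least factor by which a linear rule on an $N$-point set $X$ can exceed the minimal norm, in the worst case over the labels. A general argument of Kadec and Snobar (1971) gives $\lambda(X)\le\sqrt N$. In Theorem 3.1 we show that
$$\lambda(X)\asymp\sqrt N$$
for every well-separated set in the plane. A second input thus takes us from no loss at all to the largest possible order. The proof shows that every linear rule makes the interpolant of some single ReLU oscillate along a line on which that ReLU is constant. The univariate cost along this line then bounds the norm from below, at any depth.

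In Section 4 we identify $\lambda(X)$ with the best stability constant of arbitrary interpolation procedures. In Section 5 we turn to $d\ge3$, where grids and random samples have different exponents, and we determine both.

## 2 Linear Interpolation Rules

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. For $\theta=(w,b)\in\Theta=\mathbb S^{d-1}\times\mathbb R$, write $\sigma_\theta(x)=[w\cdot x-b]_+$. The cost of $f:\mathbb B\to\mathbb R$ is
$$\overline R(f)=\inf\Big\{\|\alpha\|_1:\ f=c+\int\sigma_\theta\,d\alpha(\theta)\ \text{ on }\mathbb B\Big\},$$
where $c\in\mathbb R$ and $\alpha$ is a signed measure on $\mathbb S^{d-1}\times[-1,1]$. Units with $|b|>1$ are not needed, since on $\mathbb B$ they differ by constants from units with $|b|=1$.

This is the least value of half the sum of squared non-bias weights with which finite networks can approximate $f$ on $\mathbb B$ (Neyshabur et al., 2015; Savarese et al., 2019). It is a seminorm that dominates the Lipschitz constant. By weak compactness of measures, its sublevel sets are closed under pointwise limits. Measuring the cost only on $\mathbb B$ makes our lower bounds stronger.

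For $X\subset\mathbb B$ with $|X|=N\ge2$ and labels $y\in\mathbb R^X$, the minimal norm of a fit is
$$R_X(y)=\min\{\overline R(f): f|_X=y\}.$$
A *linear rule* is a linear map $T:\mathbb R^X\to C(\mathbb B)$ with $(Ty)|_X=y$. It may depend on $X$ in any way, and the weights that implement $Ty$ need not be linear in $y$. Our object of study is
$$\lambda(X)=\inf\big\{\beta:\ \text{some linear rule has }\overline R(Ty)\le\beta R_X(y)\text{ for all }y\big\}.$$

Let $T_z$ be the interpolant of the labels that are $1$ at $z\in X$ and $0$ elsewhere. The response of the rule to a single unit is
$$f_\theta=T(\sigma_\theta|_X)=\sum_{z\in X}\sigma_\theta(z)\,T_z. \tag{1}$$
Since $R_X(\sigma_\theta|_X)\le1$, the best $\beta$ for a given $T$ is at least $\sup_\theta\overline R(f_\theta)$. If $T$ reproduces constants, then by convexity it is at most $\sup_{|b|\le1}\overline R(f_\theta)$. All our lower bounds are bounds on $\sup_\theta\overline R(f_\theta)$.

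**Claim 2.1.** *If $d=1$ then $\lambda(X)=1$. In every dimension, $\lambda(X)\le\sqrt{N-1}$.*

A lower bound needs some assumption on $X$, because the data might lie on a line. Fix an integer $m\ge2$, a constant $K\ge1$ and a scale $h>0$. We call $x\in X$ *regular of order $m$* if:

- all other data points are at distance at least $h$ from $x$, and $B(x,(K+1)h)\subset\mathbb B$;
- there is a *stencil* $\mu_x(f)=\sum_z c_zf(z)$, supported on $X\cap B(x,Kh)$, with $c_x=1$ and $\sum_z|c_z|\le K$, which vanishes on polynomials of degree less than $m$.

"Regular" alone means regular of order two. Note that $\mu_x(T_x)=1$ for every linear rule. We call $X$ *well separated* if its pairwise distances are at least $\kappa N^{-1/d}$, for a fixed $\kappa>0$.

**Claim 2.2.** *For large $N$, a well-separated set has at least $N/2$ regular points at scale $h=\kappa N^{-1/d}$, with $K=K(d,\kappa)$.*

Both claims are proved in Appendix A. Throughout, $c$ and $C$ denote positive constants that depend only on $d,m,K,\kappa$.

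## 3 Two-dimensional Data

For a chord $\ell$ of $\mathbb B$, write $\int_\ell|f''|$ for the total variation of the derivative of $f|_\ell$. Each unit contributes at most one to it, so $\int_\ell|f''|\le\overline R(f)$.

**Theorem 3.1.** *Let $d=2$, and let $X$ have $M$ regular points at scale $h$. For every linear rule there are a unit $\theta=(w,b)$ and a chord $\ell$ perpendicular to $w$ such that*
$$\int_\ell|f_\theta''|\ \ge\ c\,Mh .$$
*In particular, every well-separated set in the plane satisfies $c\sqrt N\le\lambda(X)\le\sqrt N$.*

We develop the argument for all $d\ge2$ and $m\ge2$, since it is used again in Section 5. The first lemma builds a bump out of units facing in all directions. As far as the data can tell, its units all face in one direction $v$, which we are free to choose.

**Lemma 3.2.** *Let $v\in\mathbb S^{d-1}$. There is a bounded smooth function $a^0$ on $\Theta$ such that $a=\partial_b^ma^0$ is Lipschitz, $|a(w,b)|\le C(1+|b|)^{-d-3}$, and for every homogeneous polynomial $p$ of degree $m$,*
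$$\int_\Theta p(w)\,a(\theta)\,\sigma_\theta(z)\,d\theta=\begin{cases}p(v),&z=0,\\0,&|z|\ge1.\end{cases}$$

*Proof.* Let $\phi$ be smooth, supported in the open unit ball, and equal to one near the origin. Put $q(z)=\phi(z)(v\cdot z)^m/m!$. Fourier inversion in polar coordinates gives the classical plane wave decomposition
$$q(z)=\int_{\mathbb S^{d-1}}g_w(w\cdot z)\,dw,\qquad g_w(t)=\frac1{2(2\pi)^d}\int_{\mathbb R}|s|^{d-1}\hat q(sw)e^{ist}\,ds .$$
All derivatives of $g_w(t)$ in $(w,t)$ are bounded. The function $s\mapsto|s|^{d-1}s^r\hat q(sw)$ has $d-1+r$ integrable derivatives, so $|g_w^{(r)}(t)|\le C(1+|t|)^{-(d-1+r)}$ for $r\le m+2$. Hence $g_w^{(m)}(t)=\int g_w^{(m+2)}(b)[t-b]_+\,db$, and
$$p(\nabla)q(z)=\int_{\mathbb S^{d-1}}p(w)g_w^{(m)}(w\cdot z)\,dw=\int_\Theta p(w)g_w^{(m+2)}(b)\,\sigma_\theta(z)\,d\theta .$$
The left side is $p(v)$ at the origin and vanishes for $|z|\ge1$. Take $a^0(w,b)=g_w''(b)$. ∎

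Fix unit vectors $e_1,\dots,e_J$ such that the operators $\partial_{e_j}^m$ span all partial derivatives of order $m$. The second lemma is Sobolev's averaged Taylor formula applied to a stencil. Its proof is in Appendix B.

**Lemma 3.3.** *If $x$ is regular of order $m$, there are integrable functions $\Phi_{x,j}$, supported in $B(x,Kh)$, such that*
$$\mu_x(f)=\sum_j\int\Phi_{x,j}\,\partial^m_{e_j}f$$
*for smooth $f$. Their weak derivatives of order $r\le m-2$ are bounded at $u$ by $C\sum_z|c_z|\,|u-z|^{m-r-d}$. Translating $x$ and its stencil translates the $\Phi_{x,j}$.*

*Proof of Theorem 3.1.* For each $j$ choose a unit vector $v_j\perp e_j$. This is the step that is impossible when $d=1$. Define
$$\tau_j(w)=(v_j\cdot w)\,e_j-(e_j\cdot w)\,v_j .$$
Then $\tau_j(w)\perp w$, $|\tau_j(w)|\le1$ and $\tau_j(v_j)=e_j$.

Let $a_j$ be given by Lemma 3.2 for $v_j$. For regular $x$, set
$$a_{x,j}(\theta)=h^{-2}a_j\big(w,(b-w\cdot x)/h\big).$$
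No other data point is closer than $h$ to $x$, so rescaling the lemma gives
$$\int_\Theta p(w)\,a_{x,j}(\theta)\,\sigma_\theta(z)\,d\theta=p(v_j)\,\mathbf 1[z=x]\qquad(z\in X). \tag{2}$$

The coefficients of the differential operator $\partial^m_{\tau_j(w)}$ are homogeneous polynomials of degree $m$ in $w$. Applying (2) to each of them and using (1), we obtain the key identity
$$\partial_{e_j}^mT_x=\int_\Theta a_{x,j}(\theta)\ \partial^m_{\tau_j(w)}f_\theta\ d\theta, \tag{3}$$
in the sense of distributions in the open ball. On the right, each $f_\theta$ is differentiated only in a direction along which $\sigma_\theta$ is constant.

Let $\rho_\delta$ be a standard radial mollifier of radius $\delta\le h/2$, and put $\Phi^\delta_{x,j}=\rho_\delta*\Phi_{x,j}$. Lemma 3.3 and (3) give
$$\mu_x(\rho_\delta*T_x)=\sum_j\int_\Theta a_{x,j}(\theta)\,\big\langle\partial^m_{\tau_j(w)}f_\theta,\ \Phi^\delta_{x,j}\big\rangle\,d\theta. \tag{4}$$
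The left side tends to $\mu_x(T_x)=1$ as $\delta\to0$.

Now take $m=2$. Let $V$ be the supremum of $\int_\ell|f_\theta''|$ over all $\theta$ and all chords $\ell\perp w$, which we may assume finite. Suppose a test function satisfies $|\psi(u)|\le\Omega(w\cdot u)$. Integrating first along the lines parallel to $\tau_j(w)$, on which $w\cdot u$ is constant, gives
$$\big|\langle\partial^2_{\tau_j(w)}f_\theta,\psi\rangle\big|\le CV\int_{-1}^1\Omega(t)\,dt .$$

We apply this to $\psi=\sum_xa_{x,j}(\theta)\Phi^\delta_{x,j}$, where the sum is over regular points. By Lemma 3.3, $|\Phi^\delta_{x,j}|\le C\delta^{2-d}$. The supports have radius at most $(K+1)h$, and they have bounded overlap because regular points are $h$-separated. So we may take
$$\Omega(t)=C\delta^{2-d}h^{-2}(1+|t-b|/h)^{-2}.$$
Summing (4) over $x$ and carrying out the integral over $\theta$ yields
$$\sum_x\mu_x(\rho_\delta*T_x)\le C\,V\,\delta^{2-d}/h. \tag{5}$$
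For $d=2$, letting $\delta\to0$ gives $M\le CV/h$. The last statement of the theorem follows from Claims 2.1 and 2.2, and from $\lambda(X)\geq1$ for small $N$. ∎

Since the obstruction lives on a line, it also applies to deep networks. For fully connected networks with weight matrices $W_1,\dots,W_L$, arbitrary widths and free biases, let
$$\gamma_L(f)=\lim_{\epsilon\to0}\ \inf\Big\{\prod_{l}\|W_l\|_F:\ \text{the network is uniformly within }\epsilon\text{ of }f\text{ on }\mathbb B\Big\}.$$
By rescaling the layers, the corresponding infimum of $\frac1L\sum_l\|W_l\|_F^2$ is $\gamma_L(f)^{2/L}$. Appending layers with one unit and a large bias shows that $\gamma_L\le\gamma_2=\overline R$.

**Corollary 3.4.** *Let $d\ge2$, and let $X$ have $M\geq1$ regular points at scale $h$. For every linear rule and every depth $L\ge2$,*
$$\sup_\theta\gamma_L(f_\theta)\ge c\,h\,M^{1/(d-1)},$$
*with $c$ independent of $L$. For large well-separated sets this is $cN^{1/(d(d-1))}$. In the plane it is $c\sqrt N$, which is the optimal order at every depth.*

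*Proof.* We first check that $\int_\ell|f''|\le4\gamma_L(f)$. (See Nakhleh and Nowak (2026) for a depth-independent comparison of this kind.) Along a line with unit direction $e$, every unit computes $g_+-g_-$ with $g_\pm$ convex, because
$$[g_+-g_-]_+=\max(g_+,g_-)-g_- .$$
By induction, the Lipschitz constants of $g_\pm$ in layer $l$ are at most the corresponding entry of $|W_l|\cdots|W_2|\,|W_1e|$, with absolute values taken entrywise. At the output this is at most $\prod_l\|W_l\|_F$. The asserted bound follows for finite networks, and it passes to uniform limits.

Let $\Lambda=\sup_\theta\gamma_L(f_\theta)$, assumed finite. Then $V\le4\Lambda$, and every $f_\theta$ is $\Lambda$-Lipschitz. Taking $p(w)=(v_1\cdot w)^m$ in (2) gives
$$T_x=\int_\Theta(v_1\cdot w)^m\,a_{x,1}(\theta)\,f_\theta\,d\theta,\qquad\int_\Theta|a_{x,1}|\,d\theta\le C/h. \tag{6}$$
Thus $T_x$ is $(C\Lambda/h)$-Lipschitz. It drops from $1$ to $0$ within distance $Kh$, so $\Lambda\ge c$. Consequently, for a small enough constant $c_0$,
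$$\delta\le c_0h/\Lambda\quad\Longrightarrow\quad\delta\le h/2\ \text{ and }\ \mu_x(\rho_\delta*T_x)\ge\tfrac12. \tag{7}$$
Taking $\delta=c_0h/\Lambda$ in (5) gives $M\le C(\Lambda/h)^{d-1}$. Optimality in the plane follows from Claim 2.1 and $\gamma_L\le\overline R$. ∎

## 4 An Interpretation in Terms of Stability

The spline has a second useful property. If the labels change by the values of a network of small norm, then the fit changes by a network of small norm. One might hope to keep this property in higher dimensions by giving up linearity.

Let $A$ assign an interpolant $A(y):\mathbb B\to\mathbb R$ to each $y$ in a nonempty open set $U\subset\mathbb R^X$. Call $A$ *$\beta$-stable* if
$$\overline R\big(A(y)-A(y')\big)\le\beta\,R_X(y-y')\qquad\text{for all }y,y'\in U.$$
We do not require $A(y)$ itself to have small norm.

**Theorem 4.1.** *For every such $U$, the infimum of the $\beta$ for which a $\beta$-stable procedure exists is $\lambda(X)$.*

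*Proof.* Linear rules show that the infimum is at most $\lambda(X)$. For the converse we linearize by averaging, as in Lindenstrauss (1964) and Godefroy and Kalton (2003).

Let $A$ be $\beta$-stable. For each $u\in\mathbb B$ the map $y\mapsto A(y)(u)$ is Lipschitz, because $|f(u)|\le|f(z)|+2\overline R(f)$ for any $z\in X$. Take a smooth probability density $\pi$ with compact support in $U$, and define
$$(Tv)(u)=\lim_{t\to0}\int\frac{A(y+tv)(u)-A(y)(u)}{t}\,\pi(y)\,dy=-\int A(y)(u)\,\partial_v\pi(y)\,dy .$$
The last expression is linear in $v$. Every difference quotient interpolates $v$ and has cost at most $\beta R_X(v)$. Both properties survive averaging and pointwise limits, so $\lambda(X)\le\beta$. ∎

Our lower bounds therefore apply to every training method that interpolates, including any way of selecting minimum norm networks, and they apply in every neighborhood of every label vector.

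## 5 Interpolating Higher Dimensional Data

In the plane all well-separated sets behave alike. For $d\ge3$ the arrangement of the points changes the exponent.

**Theorem 5.1.** *Let $d\ge2$.*

1. *If $X$ has $M$ regular points at scale $h$, then $\lambda(X)\ge cMh^{d-1}$. In particular, every well-separated set has $\lambda(X)\ge cN^{1/d}$.*
2. *If $X=\frac1{n\sqrt d}\{0,\dots,n-1\}^d$ with $N=n^d$, then*
$$cN^{1/d}\le\lambda(X)\le CN^{1/d}\log^dN .$$
3. *If $X$ consists of $N$ independent uniform points of $\mathbb B$, then with probability at least $1-C/N$,*
$$c\sqrt{N/\log N}\le\lambda(X)\le\sqrt N .$$
*For $d=2$ the logarithm in part 3 can be omitted.*

The upper bound in part 2 is achieved by cosine interpolation, as we show in Appendix C. The lower bound on the grid holds at every depth. Indeed, using labels that depend only on the first two coordinates, and restricting to that coordinate plane, turns any rule into a rule for the planar $n\times n$ grid, to which Corollary 3.4 applies.

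The remaining bounds follow the trace duality method for projection constants: we sum (4) over the data and test the result against single units. The resulting sum oscillates, and for random points it exhibits square root cancellation.

*Proof of part 1.* Fix a rule and let $\Lambda=\sup_\theta\overline R(f_\theta)$, assumed finite. For a second unit $\theta'=(w',b')$ we have $\partial_\tau^m\sigma_{\theta'}=(\tau\cdot w')^m\partial_{w'}^m\sigma_{\theta'}$. Moreover, $\partial^2_{w'}\sigma_{\theta'}$ is surface measure on the hyperplane $P'=\{u:w'\cdot u=b'\}$. Define
$$F_{x,j}(\theta')=\langle\partial_{w'}^m\sigma_{\theta'},\Phi^\delta_{x,j}\rangle=(-1)^m\int_{P'}\partial_{w'}^{m-2}\Phi^\delta_{x,j}.$$
The integral of $|u-z|^{2-d}$ over the part of any hyperplane within distance $2Kh$ of $z$ is at most $Ch$. Mollification only averages over parallel hyperplanes. So Lemma 3.3 gives, uniformly in $\delta$,
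$$|F_{x,j}(\theta')|\le Ch\,\mathbf 1\big[\,|w'\cdot x-b'|\le(K+1)h\,\big]. \tag{8}$$

Given weights $\omega_x\in[0,1]$ on the regular points, put
$$H(\theta,\theta')=\sum_j(\tau_j(w)\cdot w')^m\sum_x\omega_x\,a_{x,j}(\theta)\,F_{x,j}(\theta').$$
There are at most $Ch^{-d}$ regular points. For $|b|\ge2$ we have $|a_{x,j}(\theta)|\le Ch^{d+1}b^{-2}$, and hence $|H|\le Cb^{-2}$. Expanding each $f_\theta$ in (4) into units, we get
$$\sum_x\omega_x\,\mu_x(\rho_\delta*T_x)\le\Lambda\int_\Theta\sup_{|b'|\le1}|H(\theta,\theta')|\,d\theta\le C\Lambda\Big(1+\sup_{|b|\le2,\ |b'|\le1}|H|\Big). \tag{9}$$

Let $s$ be the sine of the angle between $w$ and $w'$. Since $\tau_j(w)\perp w$, we have $|\tau_j(w)\cdot w'|\le s$, and we may assume $s>0$. By (8), the contribution of a point $x$ to $H$ is at most
$$Cs^mh^{-1}\big(1+|w\cdot x-b|/h\big)^{-2}\,\mathbf 1\big[\,|w'\cdot x-b'|\le Ch\,\big]. \tag{10}$$
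Two slabs of width $Ch$ with normals $w$ and $w'$ meet a ball of bounded radius in volume at most $Ch^2/s$. Summing over consecutive slabs with normal $w$, every $h$-separated set $Y\subset\mathbb B$ satisfies
$$\sum_{x\in Y:\ |w'\cdot x-b'|\le Ch}\big(1+|w\cdot x-b|/h\big)^{-2}\le Ch^{2-d}/s. \tag{11}$$
Thus $|H|\le Ch^{1-d}$. Taking $m=2$, $\omega_x=1$ and $\delta\to0$ in (9) gives $M\le C\Lambda h^{1-d}$. ∎

*Proof of part 3.* The upper bound is Claim 2.1. For the lower bound, assume $N$ is large and set
$$m=d,\qquad h=N^{-1/d},\qquad\delta=N^{-2}.$$
We first let $X$ be a Poisson process on $\mathbb B$ with intensity $N/|\mathbb B|$.

*Stencils.* In the annulus $1<|z|<2$, fix small disjoint balls $U_l$ with the following property: any choice of one point from each is unisolvent for polynomials of degree less than $m$, with Lagrange polynomials uniformly bounded at the origin. Small balls around any unisolvent set will do.

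Call $x\in X\cap\frac12\mathbb B$ *good* if the other data points in $B(x,2h)$ consist of exactly one point in each $x+hU_l$. A good point is regular of order $m$, with $K=K(d)$: its stencil is $f(x)$ minus the value at $x$ of the Lagrange interpolant on these neighbors. Fix a nonzero smooth function $0\le\chi\le1$ supported in $\frac12\mathbb B$. Let $\omega_x=\chi(x)$ for good points, and $\omega_x=0$ otherwise.

*The mean of $H$.* Mecke's formula (Last and Penrose, 2017) expresses the expectation of a sum over the points of a Poisson process as an integral over the location of one added point. With translation invariance it gives
$$\mathbb E\sum_x\omega_xa_{x,j}(\theta)F_{x,j}(\theta')=\frac N{|\mathbb B|}\int\chi(x)\,h^{-2}a_j\Big(w,\frac{b-w\cdot x}h\Big)\,\bar F_j(w'\cdot x)\,dx .$$
Here $\bar F_j(w'\cdot x)$ is the expectation of $\mathbf 1[x\text{ good}]\,F_{x,j}(\theta')$ for a point added at $x$. By (8), $\bar F_j$ is bounded by $Ch$ and supported on an interval of length $Ch$.

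Choose a unit vector $\xi\perp w'$ with $\xi\cdot w=s$. The factor $\bar F_j(w'\cdot x)$ is constant in the direction $\xi$, while
$$a_j\Big(w,\frac{b-w\cdot x}h\Big)=\Big(-\frac hs\Big)^m\partial_\xi^m\Big[a_j^0\Big(w,\frac{b-w\cdot x}h\Big)\Big].$$
Integrating by parts $m$ times moves all derivatives onto $\chi$. Therefore
$$|\mathbb EH|\le Cs^m\cdot Nh^{-2}(h/s)^m\cdot h^2=CNh^m=C.$$

*The fluctuations of $H$.* Partition space into cubes $Q$ of side $h$, and let $Z_Q$ be the contribution to $H$ of the good points in $Q$. It depends only on the data within distance $2h$ of $Q$. Hence the $Z_Q$ split into $6^d$ families, each consisting of independent variables.

A cube contains at most $C$ good points. So $|Z_Q|\le\beta_Q$, where $\beta_Q$ is the expression (10) at the center of $Q$, with larger constants. Applying (11) to the centers of the cubes that meet $\frac12\mathbb B$,
$$\sum_Q\beta_Q^2\le Cs^{2m}h^{-2}\cdot h^{2-d}/s\le CN .$$
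By Hoeffding's inequality, for any fixed $D$ and any pair $(\theta,\theta')$, we have $|H|\le C_D\sqrt{N\log N}$ except with probability $N^{-D}$.

The functions $a_j$ are Lipschitz, and the derivatives of $\Phi^\delta_{x,j}$ up to order $m-1$ are bounded by a fixed power of $N$. Thus $H$ is $N^{C}$-Lipschitz for every realization of $X$. A union bound over a net of polynomial size gives, except with probability $N^{-2}$,
$$\sup_{|b|\le2,\ |b'|\le1}|H|\le C\sqrt{N\log N}. \tag{12}$$

An added point in $\frac12\mathbb B$ is good with a positive probability that depends only on $d$. Mecke's formula and the same use of Hoeffding's inequality therefore give $\sum_x\omega_x\ge cN$, except with probability $Ce^{-cN}$.

*Conclusion.* The Poisson process has exactly $N$ points with probability at least $c/\sqrt N$, and conditionally on this event it is an independent uniform sample. So for such a sample, both (12) and $\sum_x\omega_x\ge cN$ hold with probability at least $1-C/N$. This event does not involve the rule.

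Now take any linear rule. If $\Lambda>\sqrt N$ there is nothing to prove. Otherwise (7), whose proof used only that each $f_\theta$ is $\Lambda$-Lipschitz, applies with $\delta=N^{-2}$. Then (9) gives
$$cN\le C\Lambda\sqrt{N\log N}.$$
For $d=2$, apply part 1 instead, using that there are at least $cN$ regular points. ∎

## 6 Discussion

The optimality of the linear spline has no multivariate analogue among linear rules, even approximately. For spread-out data in two or more dimensions, every kernel, spline or triangulation rule turns the labels of some unit of norm one into a function of polynomially large norm. For planar data, no number of layers reduces the order of this loss, measured by the product of the layer norms.

Exact interpolation is not essential for the lower bounds. Suppose a linear method only satisfies $|f_\theta-\sigma_\theta|\le c_1h$ on $X$ for all $\theta$. For a small constant $c_1$, formulas (2) and (6) give $\mu_x(T_x)\ge3/4$, and the bounds on the cost of $f_\theta$ go through. They therefore also cover kernel ridge regression whenever it fits single units to this accuracy.

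Some questions remain. We do not know whether the logarithmic factors in Theorem 5.1 are necessary, and we have not tracked the dependence of the constants on $d$. For deep networks and random data in dimension $d\ge3$, Corollary 3.4 gives a polynomial loss, but we have not determined its exponent.

# Appendix

## A Proofs of Claims 2.1 and 2.2

*Proof of Claim 2.1.* Let $d=1$. By Theorems 3.1 and 3.3 of Savarese et al. (2019), the minimal norm is attained by the linear spline through the data, with suitable slopes on the two unbounded pieces, and the cost of a spline depends only on its sequence of slopes. We may therefore move the two outer breakpoints to $-1$ and $1$ without changing the cost. On $[-1,1]$, the result is the connect-the-dots interpolant with its first and last segments prolonged. This is linear in $y$.

In general we use the ellipsoid argument behind the Kadec–Snobar bound. Fix $z_0\in X$ and write $\bar y=(y_z-y_{z_0})_{z\ne z_0}$. The vectors $\phi_\theta=\overline{\sigma_\theta|_X}$ with $|b|\le1$ form a compact set. They span $\mathbb R^{N-1}$, since any labels can be fitted by a spline in a generic direction.

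By the theorem of Kiefer and Wolfowitz (1960), there is then a finitely supported probability measure $\nu$ such that $\Sigma=\int\phi_\theta\phi_\theta^\top d\nu$ is invertible and $\phi_\theta^\top\Sigma^{-1}\phi_\theta\le N-1$ for all $\theta$. Let $Ty$ be the network with weights $d\alpha=\phi_\theta^\top\Sigma^{-1}\bar y\,d\nu$ and with the output bias that fits $z_0$. This rule is linear, interpolates and reproduces constants. By Cauchy–Schwarz,
$$\|\alpha\|_1\le(\bar y^\top\Sigma^{-1}\bar y)^{1/2},$$
so $\overline R(f_\theta)\le\sqrt{N-1}$. ∎

*Proof of Claim 2.2.* Cover $\mathbb B$ by at most $N/(4(d+1))$ disjoint cubes of side $CN^{-1/d}$. Any $d+2$ data points in one cube are affinely dependent. Normalize the dependence so that a coefficient of largest absolute value equals $1$. This gives a stencil for the corresponding point, with $\sum_z|c_z|\le d+2$.

Remove that point and repeat. All but at most $d+1$ points of each cube receive a stencil, so at least $3N/4$ points do. By separation, only $O(h^{1-d})=o(N)$ of them lie within $(K+1)h$ of the boundary of $\mathbb B$. ∎

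## B Proof of Lemma 3.3

We follow the standard construction (Brenner and Scott, 2008, Chapter 4). Let $\varphi$ be a fixed smooth probability density, translated and rescaled to have support in $B(x,Kh)$. For $z$ and $v$ in this ball, the remainder at $z$ of the Taylor polynomial of degree $m-1$ centered at $v$ is
$$\frac1{(m-1)!}\int_0^1s^{m-1}D^mf\big(z+s(v-z)\big)\big[(z-v)^{\otimes m}\big]\,ds .$$
Average this against $\varphi(v)\,dv$, and substitute $u=z+s(v-z)$ and $t=1/s$. We obtain a polynomial $Q$ of degree less than $m$ such that, for all $z$ in the ball,
$$f(z)=Q(z)+\int E_z(u)\,D^mf(u)\big[(z-u)^{\otimes m}\big]\,du,$$
where
$$E_z(u)=\frac1{(m-1)!}\int_1^\infty t^{d-1}\varphi\big(z+t(u-z)\big)\,dt .$$

By convexity, $E_z$ is supported in $B(x,Kh)$. Its integrand vanishes for $t>2Kh/|u-z|$, and the derivatives of $\varphi$ of order $r$ are $O(h^{-d-r})$. Hence the derivatives of $E_z$ of order $r$ are $O(|u-z|^{-d-r})$.

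By the choice of the $e_j$, there are homogeneous polynomials $p_j$ of degree $m$ with $D^mf[\zeta^{\otimes m}]=\sum_jp_j(\zeta)\,\partial_{e_j}^mf$. Since $\mu_x(Q)=0$, the functions
$$\Phi_{x,j}(u)=\sum_zc_z\,p_j(z-u)\,E_z(u)$$
represent $\mu_x$, and they satisfy the stated bounds away from the stencil points. Up to order $m-2$, their classical derivatives are also weak derivatives, because the boundary terms on small spheres around those points tend to zero. The construction commutes with translations. ∎

## C Cosine Interpolation on the Grid

We prove the upper bound in part 2 of Theorem 5.1. Let $n\ge2$ and $h=1/(n\sqrt d)$, and index the data points $hk$ by $k\in G=\{0,\dots,n-1\}^d$.

The functions
$$\psi_j(k)=\prod_{l=1}^d\cos\frac{\pi j_l(k_l+\frac12)}n,\qquad j\in G,$$
form an orthogonal eigenbasis of the graph Laplacian $\mathcal L$ of the grid. The eigenvalues are $\sum_l4\sin^2(\pi j_l/2n)\ge4|j|^2/n^2$. Expand $y=\sum_j\hat y_j\psi_j$, put $\|y\|_A=\sum_j|\hat y_j|$, and define
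$$(Ty)(x)=\sum_j\hat y_j\,\psi_j(x/h).$$
This is a linear rule that reproduces constants.

We bound its cost through the Fourier coefficients, as in Klusowski and Barron (2018). On $[-1,1]$, every $C^2$ function satisfies
$$g(t)=g(-1)+g'(-1)[t+1]_++\int_{-1}^1g''(b)[t-b]_+\,db .$$
So a ridge cosine with frequency vector $\xi$ costs at most $|\xi|+2|\xi|^2$. The function $\psi_j(x/h)$ is an average of ridge cosines with $|\xi|=\pi\sqrt d\,|j|$. Hence
$$\overline R(Ty)\le C\sum_j|j|^2|\hat y_j|\le Cn^2\,\|\mathcal Ly\|_A .$$

A unit with $|b|\le1$ has labels $hY$, where $Y(k)=[t(k)]_+$, $t(k)=w\cdot k-b/h$ and $|t(k)|\le2n\sqrt d$ on $G$. It remains to show that $\|\mathcal LY\|_A\le C\log^dn$.

The norm $\|\cdot\|_A$ is multiplicative on tensor products. In one variable, the indicator of a single index has norm at most $2$. For real $\omega$, summing geometric series gives
$$\|e^{i\omega k}\|_A\le\frac Cn\sum_{j=0}^{n-1}\sum_\pm\min\Big(n,\ \frac1{\operatorname{dist}(\omega\pm\pi j/n,\,2\pi\mathbb Z)}\Big)\le C\log n .$$
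So for every real $\zeta$, the function $e^{i\zeta t(k)}$ has norm at most $C\log^dn$. Its product with the indicator of a face of the grid has norm at most $C\log^{d-1}n$.

Put $r_\eta(t)=[t]_+-[t-\eta]_+$. The part of $\mathcal LY$ that comes from coordinate $l$ is
$$-\big[\,|w_l|-|t(k)|\,\big]_+-\mathbf 1[k_l=0]\,r_{w_l}(t(k))-\mathbf 1[k_l=n-1]\,r_{-w_l}(t(k)).$$

The triangle function $[\,|w_l|-|t|\,]_+$ has a nonnegative Fourier transform. It is therefore a superposition of exponentials $e^{i\zeta t}$ with total mass $|w_l|\le1$, and the first term has norm at most $C\log^dn$.

For the face terms, let $S=2n\sqrt d+1$ and $|\eta|\le1$. On the relevant range of $t$, $r_\eta(t)$ equals $r_\eta(t)-r_\eta(t-S)$. Up to sign, this is the convolution of the indicators of two intervals, of lengths $|\eta|$ and $S$. Its Fourier transform has $L^1$ norm at most
$$\int_{\mathbb R}\min(1,2/|\zeta|)\,\min(S,2/|\zeta|)\,d\zeta\le C\log n .$$
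Each face term therefore also has norm at most $C\log^dn$. We conclude that
$$\overline R(f_\theta)\le Cn^2h\log^dn\le CN^{1/d}\log^dN. \qquad∎$$
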